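# Exact Pareto fronts for inverse multiplexing with interacting receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spreading a message over many wires can lower the entropy production of sending it. We ask how much more can be saved if all the wires drive a single thermal receiver, of any finite size and with arbitrary internal interactions. We assume that the wires carry independent, uniform $L$-ary letters, that they are switched simultaneously, and that the receiver equilibrates with one bath between switches. Let $k$ be the number of wires allowed in one term of the Hamiltonian. For all $L$ and $k$, we determine exactly the least entropy production per wire at a given mutual information per wire. For $k=1$, separate channels are optimal. For $k=2$, the thermodynamic efficiency can approach one precisely when the information per wire is at most $(1-2/L)\ln(L-1)$. Above this threshold we give the cost in closed form, and for binary wires it is half that of separate channels. For $k\ge3$, the efficiency can approach one at every rate below $\ln L$. The lower bounds hold for any number of wires. As that number grows, they are approached by receivers that operate at their channel capacity and relax in polynomial time. If the wires instead switch as independent telegraph processes, no Markovian receiver improves on separate channels.

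## Introduction

Nervous systems and digital circuits often carry one stream of information on many parallel lines. A proposed reason for this inverse multiplexing is that several weakly driven lines dissipate less than one strongly driven line. Tasnim, Freitas and Wolpert [1] examined this idea using stochastic thermodynamics. In their energy switching model, an input with $L$ letters shifts the energy levels of an output system. They computed the entropy production (EP) of a symmetric channel of this kind as a function of its capacity, and showed that the ratio of capacity to EP is at most one. They then derived Pareto fronts for a stream divided among $M$ channels.

Those fronts assume that each wire has its own output system. A physical receiver need not be built that way. Its parts may interact, and one term of its energy may depend on several wires. The optimization is then over Hamiltonians on arbitrary state spaces, and neither the EP nor the information is a sum over wires.

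Here we solve this optimization for independent uniform inputs, simultaneous switching, and full relaxation in a single bath. The answer depends on the *order* $k$ of the coupling, which is the largest number of wires entering one term of the Hamiltonian. There are only three distinct fronts.

- At order one, interactions within the receiver give no advantage. The symmetric channels of Ref. [1], suitably loaded, are optimal among all receivers.
- At order two, the efficiency can approach one up to $R_*=(1-2/L)\ln(L-1)$ nats per wire, and not beyond. Relative to order one, the cost falls by exactly a factor of two for binary wires, and by a factor tending to $L$ as the rate approaches $\ln L$.
- At order three, the EP exceeds the capacity by only $O(\ln M)$, at any fixed rate below $\ln L$. Higher orders do not improve the front.

We first review the relevant earlier work. We then derive a lower bound on the EP and construct a family of mean-field receivers, and show that the two match. Finally, we show that the savings depend on the wires being switched together.

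## Background on dissipation bounds and entropy inequalities

Freitas, Harunari and Esposito [2] extended the efficiency bound of Ref. [1] to any channel that settles into a steady state between sudden, independent changes of its input. Under detailed balance, the EP per use is the mutual information plus the lautum information [3]. It therefore exceeds the mutual information strictly whenever the latter is positive. Yadav and Wolpert [4] obtained a related bound from mismatch costs. These results place no restriction on the coupling between input and output, and they do not determine the size of the excess when the coupling is restricted.

Without a restriction, the excess is easily made small. One can treat the $M$ wires as a single letter in the model of Ref. [1], and lower the energy of the one matching state by slightly more than $M\ln L$. That coupling has order $M$, however, and a receiver that changes one site at a time needs an exponential time to find the matching state. Interactions are also known to reduce dissipation under slow, continuously controlled driving [5]. In our setting each switch is instantaneous.

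Our lower bounds use three existing ideas. Still et al. [6] related dissipation to the information about the input that becomes obsolete when the input changes. The chain-rule argument of Wyner and Ziv [7] reduces such quantities to a single letter. Gu and Polyanskiy [8] proved sharp nonlinear log-Sobolev and data processing inequalities for $L$-ary symmetric noise, whose extremizers have one large entry and $L-1$ equal ones. Our bounds for order one and for telegraph inputs are thermodynamic applications of their log-Sobolev inequality, which we rederive for completeness. To our knowledge, the order-two front and its threshold are new, as are the optimal receivers of orders two and three.

## Stochastic thermodynamics of interacting receivers

The input is a word $X=(X_1,\dots,X_M)$, uniformly distributed on $\{1,\dots,L\}^M$, with $L\ge2$. A *receiver* is a finite set of states $y$ with finite energies $H(y|x)$, in contact with one bath. We set $k_B=T=1$. The receiver has *order at most $k$* if

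$$
H(y|x)=\sum_{U\subseteq\{1,\dots,M\},\ |U|\le k}H_U(y|x_U). \tag{1}
$$

The dependence of each term on $y$ is unrestricted.

At each use of the channel, the input is replaced by an independent word. The receiver then relaxes to $p(y|x)=e^{-H(y|x)}/Z(x)$, and its state $Y$ is read. As in Ref. [1], there is no back-action on the input, and the device that sets the input is not charged. The mean EP per use is [1,2]

$$
\sigma=\mathbb E\,D\big(p(\cdot|X)\,\|\,p(\cdot|X')\big), \tag{2}
$$

where $X'$ is an independent copy of $X$ and $D$ is the relative entropy. We write $I=I(X{:}Y)$ for the mutual information and $\eta=I/\sigma$ for the efficiency. The Pareto front at order $k$ is

$$
s_k(R)=\inf\{\sigma/M:\ M\ge1,\ \text{order at most }k,\ I\ge MR\},\qquad 0\le R<\ln L. \tag{3}
$$

Our point of comparison is the single channel of Ref. [1], for which $H(y|x)=-\epsilon\,\delta_{xy}$. We parametrize it by the probability $(1+m)/2$ that the output matches the input, and put

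$$
m_0=1-\frac2L,\qquad \theta=\operatorname{artanh}m,\qquad \theta_0=\operatorname{artanh}m_0=\tfrac12\ln(L-1).
$$

Then $\epsilon=2(\theta+\theta_0)$, and $m=-m_0$ describes an output independent of the input. For $-m_0\le m<1$, the capacity and the EP per use are

$$
c(m)=\frac{1+m}{2}\ln\frac{1+m}{1-m_0}+\frac{1-m}{2}\ln\frac{1-m}{1+m_0},
\qquad g_1(m)=(m+m_0)(\theta+\theta_0). \tag{4}
$$

A repeated letter costs nothing, so $g_1$ is $1-1/L$ times the cost per switch given in Ref. [1]. We use the formula for $c$ on all of $[-1,1]$. It satisfies $c'(z)=\operatorname{artanh}z+\theta_0$ and $c''(z)=1/(1-z^2)$.

### An interpolation bound on the entropy production

We bound the cost of the actual switch by comparing it with switches to a correlated or anticorrelated word. For $-1/(L-1)\le\rho\le1$, the matrix $\rho\,\delta_{ab}+(1-\rho)/L$ is doubly stochastic. Apply it independently to each letter of $X$, with noise independent of $(X,Y)$, and call the result $X^\rho$. Define

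$$
\Sigma(\rho)=\mathbb E\ln\frac{p(Y|X)}{p(Y|X^\rho)}=\mathbb E\big[H(Y|X^\rho)-H(Y|X)\big]. \tag{5}
$$

The partition functions cancel because $X^\rho$ is also uniform. By Eq. (1), $\Sigma$ is a polynomial of degree at most $k$. It satisfies $\Sigma(1)=0$ and $\Sigma(0)=\sigma$. Hence

$$
F(\rho)=\frac{\Sigma(\rho)}{M(1-\rho)}
$$

is a polynomial of degree at most $k-1$, with $F(0)=\sigma/M$.

Let $S$ denote Shannon entropy. Gibbs' inequality gives $-\mathbb E\ln p(Y|X^\rho)\ge S(Y|X^\rho)$, so

$$
\Sigma(\rho)\ge I(X{:}Y)-I(X^\rho{:}Y). \tag{6}
$$

At $\rho=0$ this is the known bound $\sigma\ge I$.

Choose a wire $i$ uniformly at random, and let $\mu$ be the conditional distribution of $X_i$ given $Y$ and $X_{<i}$. This is a random probability vector with positive entries. Let $u$ be the uniform vector, and write $D(\mu)=D(\mu\|u)$ and $\mu^\rho=\rho\mu+(1-\rho)u$. The chain rule gives

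$$
I=M\,\mathbb E D(\mu),\qquad I(X^\rho{:}Y)\le M\,\mathbb E D(\mu^\rho). \tag{7}
$$

The inequality uses $S(X_i^\rho|Y,X^\rho_{<i})\ge S(X_i^\rho|Y,X_{<i})$, which holds because $X^\rho_{<i}$ is obtained from $X_{<i}$ by independent noise. Combining Eqs. (6) and (7), and then letting $\rho\to1$, we find

$$
F(\rho)\ge\mathbb E\,\frac{D(\mu)-D(\mu^\rho)}{1-\rho},
\qquad F(1)\ge\mathbb E J(\mu),
\qquad J(\mu):=\sum_a\Big(\mu_a-\frac1L\Big)\ln\mu_a. \tag{8}
$$

At order one, $F$ is constant, and therefore

$$
\sigma/M\ge\mathbb E J(\mu). \tag{9}
$$

At order two, $F$ is affine, so $F(0)=[rF(1)+F(-r)]/(1+r)$. For every $0<r\le1/(L-1)$, this gives

$$
\sigma/M\ge\mathbb E\,\Psi_r(\mu),\qquad
\Psi_r(\mu):=\frac{r}{1+r}J(\mu)+\frac{D(\mu)-D(\mu^{-r})}{(1+r)^2}. \tag{10}
$$

It remains to compare $J$ and $\Psi_r$ with $D$. Let $\hat g$ be the lower convex envelope of the curve $(c(m),g_1(m))$, $-m_0\le m<1$. It is continuous and nondecreasing on $[0,\ln L)$. For $m_0\le m<1$ with $m>0$, define

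$$
g_2(m)=(m+m_0)\Big(\theta_0+\frac{m-m_0}{2m}\,\theta\Big). \tag{11}
$$

**Lemma 1.** *(a) Every positive probability vector satisfies $J(\mu)\ge\hat g(D(\mu))$. Moreover, $\hat g(c(m))=g_1(m)$ for $m\ge m_0$.*

*(b) Let $m_0<m<1$ and $r=(m-m_0)/(m+m_0)$. Then $0<r\le1/(L-1)$, and there is a $\lambda>1$ such that every positive probability vector satisfies*

$$
\Psi_r(\mu)\ge g_2(m)+\lambda\,[D(\mu)-c(m)]. \tag{12}
$$

The inequality in (a) is that of Gu and Polyanskiy [8]. Both parts are proved in Materials and Methods.

### Mean-field receivers with polynomial relaxation time

We now construct receivers from a polynomial $\phi$. The receiver has one site per wire, and each site either holds a letter or is blank. Let $\ell$ be the number of nonblank sites, let $j$ be the number of sites with $y_i=x_i$, and let $z=2j/\ell-1$ be the overlap. For $M\ge2$, set

$$
H(y|x)=-\ell\,\phi_M(z)+V_\ell,\qquad \phi_M(z)=\phi(z)+\gamma\,\frac{\ln M}{M}\,z, \tag{13}
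$$

where the first term of $H$ is zero if $\ell=0$. The total Boltzmann weight at given $\ell$ does not depend on $x$. We can therefore choose the constants $V_\ell$ so that $\ell$ has equilibrium probabilities $w_M=1-1/M$ and $w_\ell=1/M^2$ for $0\le\ell<M$.

At fixed $y$, the overlap is a sum of single-wire terms. The order of the receiver is thus at most the degree of $\phi_M$. For the kinetics, we let each change of one site occur at the Metropolis rate $\min\{1,e^{-\Delta H}\}$.

**Lemma 2.** *Suppose that $\phi\le c$ on $[-1,1]$, with equality at finitely many points, the largest of which is $m$. For a suitable constant $\gamma$, the uniform input achieves the capacity $C$ of the receiver (13), and*

$$
C=Mc(m)+o(M),\qquad \sigma-C=-M\phi(-m_0)+O(\ln M). \tag{14}
$$

*For every input and initial state, the receiver is within total variation distance $\delta$ of equilibrium after a time $M^{O(1)}\ln(2/\delta)$. The constants depend only on $L$ and $\phi$.*

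The proof is in Materials and Methods. Equation (14) has a simple interpretation. The function $c-\phi$ is the free energy per site, measured from its minimum. Just after a switch, the receiver is uncorrelated with the new word, so its overlap is close to $-m_0$. The free energy at that overlap is the EP per wire in excess of the capacity. The excess vanishes to leading order if the uncorrelated phase coexists with the phase that copies the input.

Coexistence ordinarily creates an extensive barrier between the two phases. The blanks provide a route around it: the receiver can shrink to the empty state and regrow in the other phase. This is an application of the idea of expanded ensembles [9].

## The order of the coupling determines the cost of inverse multiplexing

### Pareto-optimal fronts

**Theorem 1.** *Consider independent uniform inputs, switched simultaneously, with full relaxation in one bath. For every $L\ge2$ and $0\le R<\ln L$,*

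$$
s_1(R)=\hat g(R),\qquad
s_2(R)=\begin{cases}R,&R\le R_*,\\[2pt] g_2(m),&R=c(m),\ m_0<m<1,\end{cases}
\qquad s_k(R)=R\quad(k\ge3), \tag{15}
$$

*where $R_*=c(m_0)=(1-2/L)\ln(L-1)$. For $R>R_*$ we have $s_2(R)>R$.*

*Each point of each front is approached as $M\to\infty$ by receivers whose capacity is achieved by the uniform input, and which relax in time polynomial in $M$ under single-site Metropolis dynamics. For $k\ge3$, and for $k=2$ with $R\le R_*$, these receivers satisfy $\sigma=C+O(\ln M)$.*

*Proof.* The bound $\sigma\ge I$ gives $s_k(R)\ge R$ for all $k$. At order one, Eqs. (7) and (9), Lemma 1(a) and Jensen's inequality give $\sigma/M\ge\hat g(I/M)\ge\hat g(R)$. At order two with $R=c(m)>R_*$, Eqs. (7), (10) and (12) give

$$
\sigma/M\ge g_2(m)+\lambda\,[I/M-c(m)]\ge g_2(m).
$$

The difference $g_2-c$ tends to zero as $m\downarrow m_0$, and

$$
g_2'(m)-c'(m)=\frac{m^2-m_0^2}{4m^2}\,(\sinh2\theta-2\theta)>0 .
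$$

Hence $g_2(m)>c(m)$ for $m>m_0$.

The right-hand sides of Eq. (15) are continuous in $R$. For the upper bounds it therefore suffices to construct receivers with $I/M\to R$ and the stated limiting cost. The case $R=0$ is trivial.

*Order one.* Since $g_1$ is continuous and diverges as $m\to1$, every point of its convex envelope is a mixture of two points of the curve. Use separate channels with the two corresponding values of $\epsilon$, on the corresponding fractions of the wires. These channels are symmetric and relax independently, at rates that do not depend on $M$.

*Order two.* For $m\ge m_0$ with $m>0$, take

$$
\phi(z)=c(m)+\theta_0(z-m)+\frac{\theta}{2m}(z^2-m^2). \tag{16}
$$

Then $(c-\phi)'=\operatorname{artanh}z-\theta z/m$. So $c-\phi$ is even, and it attains its minimum value of zero exactly at $z=\pm m$. Lemma 2 gives $C/M\to c(m)$ and $\sigma/M\to c(m)-\phi(-m_0)=g_2(m)$. For $0<R\le R_*$, use the receiver with $m=m_0$ on a fraction $R/R_*$ of the wires and ignore the others. In this case $\phi(-m_0)=c(-m_0)=0$.

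*Order three.* Let $R=c(m)$ with $m>-m_0$. Take for $\phi$ the cubic that agrees with $c$ in value and slope at both $-m_0$ and $m$. We have $c^{(4)}(z)=(1-z)^{-3}+(1+z)^{-3}\ge2$, so the remainder formula for Hermite interpolation gives

$$
c(z)-\phi(z)\ge\tfrac1{12}(z+m_0)^2(z-m)^2 .
$$

Lemma 2 applies, with $\phi(-m_0)=0$. ∎

The optimal receiver of order two has two phases, with overlaps $m$ and $-m$. This explains the choice of $r$ in Lemma 1, since the anticorrelated switch $\rho=-r$ takes overlap $m$ to overlap $-m$. The threshold $R_*$ is the rate at which the second phase coincides with the uncorrelated state.

For binary wires $m_0=0$, and Eq. (15) reduces to $s_2=s_1/2$ at every rate. Apart from the blanks and the small field in Eq. (13), the optimal receiver is then a Mattis magnet [10], with energy proportional to $-(\sum_i x_iy_i)^2/M$ for letters $\pm1$. For general $L$, Eqs. (4) and (11) give $s_2/s_1\to1/L$ as $R\to\ln L$. The table shows the best efficiencies $R/s_k(R)$ at several operating points.

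| $L$ | Match probability | $R$ (nats) | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|---|
| 2 | 0.90 | 0.368 | 0.42 | 0.84 | 1 |
| 2 | 0.99 | 0.637 | 0.28 | 0.57 | 1 |
| 4 | 0.75 | 0.549 | 0.50 | 1 | 1 |
| 4 | 0.90 | 0.951 | 0.44 | 0.97 | 1 |
| 4 | 0.99 | 1.319 | 0.31 | 0.80 | 1 |

### General kinetics with telegraph inputs

Reference [1] also considers inputs that switch at random times. In that setting we can drop the assumptions on the order, the relaxation time and the number of reservoirs.

Let each wire jump to each other letter at rate $f_s$, independently of the other wires and of the receiver. Equivalently, each letter is redrawn at rate $Lf_s$. Let the receiver be any finite Markov jump process with input-dependent rates, and assume that the joint process is bipartite and irreducible. We consider the total steady-state EP rate $\dot\sigma=\dot\sigma_A+\dot\sigma_B$, which is the sum of nonnegative contributions from input jumps and receiver jumps [1,11]. Because the input rates are symmetric, $\dot\sigma$ equals the entropy flow into the receiver's reservoirs.

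**Theorem 2.** *Let $I$ be the steady-state mutual information between the current input and the current state of the receiver. Then*

$$
\dot\sigma\ge MLf_s\,s_1(I/M). \tag{17}
$$

*Separate channels approach equality in the limit of fast relaxation and many wires.*

*Proof.* Let $\nu_i$ be the conditional distribution of $X_i$ given $Y$ and all the other wires. The contribution of the input jumps is

$$
\dot\sigma_A=f_s\sum_i\mathbb E\sum_{a,b}\nu_i(a)\ln\frac{\nu_i(a)}{\nu_i(b)}=Lf_s\sum_i\mathbb EJ(\nu_i).
$$

Conditioning reduces entropy, so the chain rule gives $\sum_i\mathbb ED(\nu_i)\ge I$. Equation (17) now follows from Lemma 1(a), Jensen's inequality and $\dot\sigma_B\ge0$.

For the converse, let a single channel resample its output from equilibrium at rate $\Gamma$. Its steady state given $x$ is $\tau p(\cdot|x)+(1-\tau)u$, with $\tau=\Gamma/(\Gamma+Lf_s)$. Its heat flow is $Lf_s\tau g_1(m)$. Let $\Gamma\to\infty$, and combine two values of $m$ as in Theorem 1. ∎

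For separate, rapidly relaxing channels, the cost per letter is the same whether or not the wires are synchronized. For receivers of higher order it is not. With binary wires, every telegraph-driven receiver has $Lf_sI/\dot\sigma\le1/2$, because $s_1(R)=2s_2(R)\ge2R$. With simultaneous switching, the efficiency can approach one.

## Discussion

For independent uniform inputs, the symmetric channel of Ref. [1] is the optimal building block in two broad settings. One is a receiver that equilibrates between simultaneous switches and on which the wires act additively. The other is any Markovian receiver driven by independent telegraph signals. Simultaneous switching together with terms that involve two wires gives a strictly better front. Terms that involve three wires close the remaining gap to $\eta=1$. Our optimal receivers run at capacity, so Eq. (15) is also the exact trade-off between EP and capacity among receivers whose capacity is achieved by the uniform input.

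The assumption on the input cannot simply be removed, as a receiver in the style of Sourlas codes [12] shows. Take letters $\pm1$ and $R=c(m)>0$. Since $R=m\theta-\ln\cosh\theta$ and $m\theta<\theta$, there is an $h<m\theta=s_1(R)$ with $R<h-\ln\cosh h$. Draw $\lceil e^{MR}\rceil$ words $\xi_y$ at random, set $H(y|x)=-h\,x\cdot\xi_y$, and send one of these words chosen uniformly. The mean probability of a wrong output is at most $e^{MR}(e^{-h}\cosh h)^M$, which tends to zero. By Fano's inequality some choice of words has $I=MR-o(M)$, while $\sigma=h\sum_i\operatorname{Cov}(X_i,\xi_{Y,i})\le hM$. Correlated inputs can therefore beat $s_1$ at order one. We have not determined the fronts for such inputs.

Our optimal receivers of orders two and three couple all sites to one another, and we have not optimized the degree of the polynomial that bounds their relaxation time. It would be useful to know the best trade-off among excess EP, range of interaction and time per use. Like Ref. [1], we have also left out the costs of encoding and decoding.

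## Appendix: Materials and Methods

### Reduction of Lemma 1 to one variable

For $-1<z<1$, let $\pi_z$ be the probability vector with one entry $(1+z)/2$ and $L-1$ entries $(1-z)/[2(L-1)]$. It is affine in $z$, and $\pi_{-m_0}=u$. Let $\Psi$ be either $J$, or $\Psi_r$ with $0<r\le1/(L-1)$. We claim that for every real $\lambda$, the minimum of $\Psi-\lambda D$ over positive probability vectors is attained at some $\pi_z$ with $z\ge-m_0$.

Put $f_a=L\mu_a\in(0,L)$. Then $D(\mu)$, $J(\mu)$ and $D(\mu^{-r})$ are the averages over $a$ of

$$
f\ln f,\qquad (f-1)\ln f,\qquad (1+r-rf)\ln(1+r-rf),
$$

respectively, evaluated at $f=f_a$. Note that $1+r-rf>0$ on $(0,L)$. Thus $\Psi-\lambda D=L^{-1}\sum_a\chi(f_a)$, where $\chi$ is bounded below and tends to $+\infty$ as $f\to0$. The minimum is therefore attained at a positive vector.

For $\Psi=J$ we have $f\chi''(f)=1+1/f-\lambda$. For $\Psi=\Psi_r$ we have

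$$
f\chi''(f)=\frac{r}{1+r}\Big(1+\frac1f\Big)+\frac1{(1+r)^2}\Big(1-\frac{r^2f}{1+r-rf}\Big)-\lambda .
$$

Both expressions decrease strictly from $+\infty$. So there is an $f_0\in(0,L]$ such that $\chi$ is strictly convex up to $f_0$ and strictly concave beyond it.

At a minimum, at most one coordinate exceeds $f_0$, since moving two such coordinates apart would lower the sum. The coordinates not exceeding $f_0$ are all equal, since averaging two unequal ones would lower the sum. The minimizer thus has $L-1$ equal entries and a remaining entry at least as large. This proves the claim.

Since $D(\pi_z)=c(z)$ and $J(\pi_z)=g_1(z)$, any affine function $\alpha+\lambda R$ lying below the curve $(c,g_1)$ satisfies $J(\mu)\ge\alpha+\lambda D(\mu)$ for all positive $\mu$. Taking the supremum over these functions gives $J(\mu)\ge\hat g(D(\mu))$.

### Proof of the supporting-line inequalities

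We first prove part (b). The number $r=(m-m_0)/(m+m_0)$ is positive and at most $(1-m_0)/(1+m_0)=1/(L-1)$. Put

$$
v=z+m_0,\qquad \tilde z=m_0+rv .
$$

Then $(\pi_z)^{-r}=\pi_{-\tilde z}$. The bound on $r$ ensures that $|\tilde z|<1$ whenever $|z|<1$. At $z=m$ we have $\tilde z=m$ and $(1+r)v=2m$. Define

$$
\psi(z):=\Psi_r(\pi_z)=\frac{r}{1+r}\,v\,c'(z)+\frac{c(z)-c(-\tilde z)}{(1+r)^2}.
$$

Using $c(m)-c(-m)=2m\theta_0$, we obtain

$$
\psi(m)=(m+m_0)\Big[\frac{m-m_0}{2m}(\theta+\theta_0)+\frac{m+m_0}{2m}\,\theta_0\Big]=g_2(m).
$$

By the reduction above, it suffices to find $\lambda>1$ such that $z=m$ minimizes $\psi-\lambda c$ on $[-m_0,1)$. Take

$$
\kappa=1+\frac{\sinh2\theta-2\theta}{\theta+\theta_0}>1,\qquad
\lambda=1+\frac{r(\kappa-1)}{(1+r)^2}>1 .
$$

Differentiation gives $\psi'-\lambda c'=rN/(1+r)^2$, where

$$
N(z)=(1+r)\,v\,c''(z)+c'(-\tilde z)-\kappa\,c'(z).
$$

All three terms vanish at $z=-m_0$. Also,

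$$
N(m)=\sinh2\theta+\theta_0-\theta-\kappa(\theta+\theta_0)=0 .
$$

Differentiating again, we find

$$
(1-z^2)N'(z)=(1+r)\,b(z)-r\,\frac{1-z^2}{1-\tilde z^2}-\kappa, \tag{A1}
$$

where

$$
b(z)=1+\frac{2zv}{1-z^2}=\frac{1+m_0}{1-z}+\frac{1-m_0}{1+z}-1 .
$$

We show that the right-hand side of Eq. (A1) is strictly convex. The function $b$ is strictly convex. The fraction $(1-z^2)/(1-\tilde z^2)$ is the average of $(1-z^2)/(1-\tilde z)$ and $(1-z^2)/(1+\tilde z)$. Each denominator is a nonconstant affine function $t(z)$ that is positive on $(-1,1)$, so its root $z_t$ satisfies $|z_t|\ge1$. Polynomial division gives

$$
\frac{1-z^2}{t(z)}=\text{(an affine function)}+\frac{1-z_t^2}{t(z)} .
$$

This is concave, because $1/t$ is convex and $1-z_t^2\le0$. The strict convexity of Eq. (A1) follows.

At $z=-m_0$, Eq. (A1) equals $1-\kappa<0$. A strictly convex function that starts negative has at most one later zero, and is positive beyond it. Since $N(-m_0)=N(m)=0$, the function $N$ must first decrease and then increase. It is therefore negative on $(-m_0,m)$ and positive on $(m,1)$. So $z=m$ minimizes $\psi-\lambda c$, which proves Eq. (12).

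The last assertion of part (a) is proved in the same way. It is trivial if $m=m_0=0$. Otherwise, for $m\ge m_0$, put $\kappa_1=(m+m_0)c''(m)/c'(m)$. We have $\kappa_1>1$, because $c'(m)=\int_{-m_0}^m c''(z)\,dz$ and $c''(z)<c''(m)$ inside that interval. The derivative of $g_1-(1+\kappa_1)c$ is $N_1=vc''-\kappa_1c'$, which vanishes at $-m_0$ and at $m$. The function $(1-z^2)N_1'=b-\kappa_1$ is strictly convex and starts negative. Hence $m$ minimizes $g_1-(1+\kappa_1)c$, and the curve touches its envelope there. ∎

### Capacity and entropy production of the mean-field receivers

We now prove Lemma 2. The energy (13) is unchanged if the letters on any wire are permuted in both $x$ and $y$, or if the wires are permuted together with their sites. These symmetries act transitively on the inputs. Mutual information is concave in the input distribution, so the uniform input achieves the capacity. By the same symmetries, the resulting output distribution $q$ is uniform at each $\ell$.

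Let $B_\ell$ be the binomial distribution of $j$ with $\ell$ trials and success probability $1/L$. This is the distribution of $j$, given $\ell$, when the output is independent of the input. In equilibrium, $j$ given $\ell$ has the distribution

$$
Q_\ell(j)=B_\ell(j)\,e^{\ell\phi_M(z)}/Z_\ell,
$$

where $Z_\ell$ is the normalization. Therefore $\ln[p(y|x)/q(y)]=\ell\phi_M(z)-\ln Z_\ell$, and

$$
C=\sum_\ell w_\ell\big[\ell\,\mathbb E_{Q_\ell}\phi_M-\ln Z_\ell\big],\qquad
\sigma-C=\sum_\ell w_\ell\big[\ln Z_\ell-\ell\,\mathbb E_{B_\ell}\phi_M\big]. \tag{A2}
$$

Put $W=c-\phi\ge0$. We use the standard binomial estimate

$$
(\ell+1)^{-1}e^{-\ell c(z)}\le B_\ell(j)\le e^{-\ell c(z)}. \tag{A3}
$$

Since $|W'(z)|\le|\operatorname{artanh}z|+O(1)$, we also have

$$
n\,|W(z)-W(z')|=O(\ln M)\qquad\text{if }1\le n\le M\text{ and }|z-z'|\le2/n. \tag{A4}
$$

For every $\ell\ge1$, some allowed overlap lies within $2/\ell$ of $m$, where $W$ vanishes. Also, $\ell|\phi_M-\phi|\le\gamma\ln M$. Equations (A3) and (A4) then give, uniformly in $\ell$ and $j$,

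$$
\ln Z_\ell=O(\ln M),\qquad \ln Q_\ell(j)=-\ell W(z)+O(\ln M). \tag{A5}
$$

We next show that $z\to m$ in probability under $Q_M$. Compare the weight of $z$ with that of an allowed overlap $z^*$ within $2/M$ of $m$. This gives

$$
Q_M(j)\le M^{A+\gamma(z-z^*)}\,e^{-MW(z)},
$$

with a constant $A\ge0$ that does not depend on $\gamma$. Choose $\Delta>0$ such that $m$ is the only zero of $W$ with $z\ge m-\Delta$, and set $\gamma=(A+2)/\Delta$. The overlaps below $m-\Delta$ then have total probability $O(1/M)$. Among the remaining overlaps, those outside any fixed neighborhood of $m$ have exponentially small probability.

In Eq. (A2), the terms with $\ell<M$ contribute $O(1)$ in total, and replacing $w_M$ by one changes each sum by $O(1)$. We have $\mathbb E_{Q_M}\phi_M\to\phi(m)=c(m)$. Under $B_M$, the overlap has mean $-m_0$ and variance $O(1/M)$, so $M\,\mathbb E_{B_M}\phi_M=M\phi(-m_0)+O(\ln M)$. Together with Eq. (A5), these estimates prove Eq. (14).

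### Relaxation time of the mean-field receivers

We bound the spectral gap by the method of random paths [13]. Fix the input $x$, and write $p(y)=p(y|x)$. The states with given $(\ell,j)$ form a class on which $p$ is constant. By Eq. (A5), the probability $P(\ell,j)=w_\ell Q_\ell(j)$ of the class satisfies

$$
\ln P(\ell,j)=-\ell W(z)+O(\ln M),
$$

where the first term is zero if $\ell=0$.

For a class with $\ell\ge1$, set $j_n=\lfloor nj/\ell\rfloor$ for $0\le n\le\ell$. For $n\ge1$, the overlap $z_n$ of the class $(n,j_n)$ is within $2/n$ of $z$. Equation (A4) and $W\ge0$ give $nW(z_n)\le\ell W(z)+O(\ln M)$. Hence there is a constant $A'$ such that

$$
P(\ell,j)\le M^{A'}P(n,j_n)\qquad(0\le n\le\ell). \tag{A6}
$$

Construct a random path $Y_\ell,Y_{\ell-1},\dots,Y_0$ as follows. Draw $Y_\ell$ uniformly from the class $(\ell,j)$. To pass from $Y_n$ to $Y_{n-1}$, blank a uniformly chosen matching site if $j_{n-1}=j_n-1$. Otherwise $j_{n-1}=j_n\le n-1$, and we blank a uniformly chosen nonblank site that does not match. The path ends at the empty state $\varnothing$.

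By symmetry, $Y_n$ is uniform on the class $(n,j_n)$, so $\Pr(Y_n=y)=p(y)/P(n,j_n)$ on that class. Applying Eq. (A6) at both $n$ and $n-1$ gives

$$
P(\ell,j)\,\Pr(Y_n=y,\ Y_{n-1}=y')\le M^{A'}\min\{p(y),p(y')\}. \tag{A7}
$$

The Dirichlet form of the Metropolis dynamics is

$$
\mathcal E(G)=\sum_{\{y,y'\}}\min\{p(y),p(y')\}\,[G(y)-G(y')]^2,
$$

where the sum runs over pairs of states that differ at one site. For any function $G$, the Cauchy–Schwarz inequality along the paths gives

$$
\begin{aligned}
\operatorname{Var}_pG&\le\sum_yp(y)\,[G(y)-G(\varnothing)]^2\\
&\le\sum_{\ell,j}P(\ell,j)\,\ell\sum_{n=1}^{\ell}\mathbb E\,[G(Y_n)-G(Y_{n-1})]^2\\
&\le(M+1)^2M^{A'+1}\,\mathcal E(G).
\end{aligned}
$$

The last step uses Eq. (A7), the bound $(M+1)^2$ on the number of classes, and the fact that a given pair of states can occur at only one step $n$.

The spectral gap $\omega$ is therefore at least $M^{-O(1)}$. For a reversible chain, the total variation distance from equilibrium at time $t$ is at most $p_{\min}^{-1/2}e^{-\omega t}$. Each class has probability at least $e^{-O(M)}$ and contains at most $(L+1)^M$ states, so $p_{\min}\ge e^{-O(M)}$. The distance is thus below $\delta$ after a time $M^{O(1)}\ln(2/\delta)$. This completes the proof of Lemma 2. ∎
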